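# Convex Sets in $L_p$ onto which Metric and Bregman Projections Coincide

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all nonempty closed convex subsets of a real space $L_p(\mu)$, with $\mu$ $\sigma$-finite, onto which the metric projection equals the Bregman projection induced by the $r$-th power of the norm, $1<p,r<\infty$. For $r=p\neq2$ they are exactly the sets defined by a pointwise obstacle and by a bound on the mass $|x|^p$ which, in each orthant, is an increasing submodular set function continuous from below. The common projection has an explicit description and is conjugate to a Hilbert space projection. For $r\neq p$ and dimension at least two, only points, balls centred at the origin and the whole space occur. In any uniformly convex and uniformly smooth space of dimension at least two, these are also the only closed convex sets for which two different powers of the norm give the same Bregman projection.

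**Key words.** metric projection, Bregman projection, generalized projection, duality mapping, submodular function, polymatroid.

**AMS classification.** 46B20, 41A65, 46E30, 52B40.

## 1. Introduction

A nonempty closed convex subset $C$ of a uniformly convex and uniformly smooth Banach space carries the metric projection $P_C$ and, for each $r\in(1,\infty)$, the Bregman projection $\Pi^r_C$ induced by $\frac1r\|\cdot\|^r$. The case $r=2$ is the generalized projection of ALBER [1], which in Hilbert spaces equals $P_C$. ALBER, BUTNARIU [2] showed by example that the two kinds of projection differ in other spaces and asked how they are related. SCHÖPFER, SCHUSTER, LOUIS [12] answered with the identity

$$P_C(y)-y=\Pi^r_{C-y}(0).$$

They also showed that a Bregman projection which commutes with translations is a metric projection, and they related different powers $r$ by rescaling the set.

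These identities compare projections onto different sets. We keep the set fixed and ask: *for which $C$ is $P_C=\Pi^r_C$?* We give the complete answer in real $L_p$-spaces over a $\sigma$-finite measure, $1<p<\infty$.

For $r=p$ there are two evident examples, namely balls centred at the origin and boxes $\{l\le x\le u\}$. They belong to a much larger family, which is governed by submodularity. In $(\mathbb R^n,\|\cdot\|_p)$ with $p\ne2$, and for sets containing the origin, our result says that $P_C=\Pi^p_C$ iff

$$x\mapsto(|x_1|^p,\dots,|x_n|^p)$$

maps the part of $C$ in each closed orthant onto a polymatroid in the sense of EDMONDS [6], with infinite ranks allowed. For $r\neq p$ and dimension at least two, the family collapses to points, centred balls and the whole space. In particular this settles the question for the generalized projection in $L_p$.

The sufficiency of submodularity rests on a known principle. The lexicographically optimal base of FUJISHIGE [7] and the least favourable pairs of HUBER, STRASSEN [8] minimize many convex criteria at once, and we adapt their construction by nested minimizing sets. In $\mathbb R^n$, the convex bodies in our family that are invariant under sign changes are unit balls of norms studied by OBOZINSKI, BACH [11].

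Our main contribution is necessity. The closest results known to us are those of BEDNARSKI [3], who characterized 2-alternating capacities by the existence of least informative experiments, and of KRUGLYAK, SETTERQVIST [10] and KIRISITS, SETTERQVIST, SCHERZER [9]. The latter works identify base polyhedra as the compact convex sets in $\mathbb R^n$ on which, for each $y$, all functions $\sum_i\chi(x_i-y_i)$ with convex $\chi$ have a common minimizer. These theorems assume agreement of a whole class of criteria. We assume agreement of only two, and the convexity of the set of masses $|x|^p$ in an orthant is part of the conclusion. For $r\neq p$ the Bregman distance is no longer an integral functional, and a different argument is needed.

Section 2 contains the tools valid in general spaces and treats the dependence on $r$ (proposition 2.4). The cases $r=p$ and $r\ne p$ are solved in sections 3 and 4 (propositions 3.2 and 4.1). Section 5 gives examples and consequences, among them a description of the sets with the translation property of [12].

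## 2. Duality Mappings and Projections

In this section $X$ is a real, uniformly convex and uniformly smooth Banach space. Throughout the paper $C\ne\emptyset$ is closed and convex, and $p,q$ as well as $r,r'$ are conjugate exponents in $(1,\infty)$. For the following facts see CIORANESCU [5] and [1, 12].

The duality mapping $J_r$ is the derivative of $\frac1r\|\cdot\|^r$. It is a homeomorphism of $X$ onto $X^*$, its inverse is the duality mapping $J^*_{r'}$ of $X^*$, and $J_s(x)=\|x\|^{s-r}J_r(x)$. The points $P_C(y)$ and $\Pi^r_C(y)$ are the minimizers over $x\in C$ of $\|y-x\|$ and of

$$\Delta_r(y,x)=\tfrac1r\|x\|^r-\tfrac1r\|y\|^r-\langle J_r(y)\,|\,x-y\rangle ,$$

respectively. Both projections are continuous and commute with a simultaneous scaling of $C$ and $y$. Both map $0$ to the element of least norm in $C$. In terms of the normal cone

$$N_C(x)=\{n\in X^*\mid\langle n\,|\,c-x\rangle\le0\ \text{ for all }c\in C\},\qquad x\in C,$$

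they are characterized by

$$x=P_C(y)\Leftrightarrow J_r(y-x)\in N_C(x),\qquad x=\Pi^r_C(y)\Leftrightarrow J_r(y)-J_r(x)\in N_C(x).\tag{2.1}$$

Hence $P_C=\Pi_C^r$ implies, for all $x\in C$ and $d\in X$,

$$J_r(d)\in N_C(x)\quad\Leftrightarrow\quad J_r(x+d)-J_r(x)\in N_C(x).\tag{2.2}$$

**Definition 2.1.** We call $C$ *trivial* if it is a single point, a closed ball centred at $0$, or $X$.

For trivial sets $P_C=\Pi^r_C$ holds for all $r$. In the case of a ball, (2.1) shows that all these maps are the radial retraction. The next two lemmas pass from normal cones to global information.

**Lemma 2.2.** *Let $y_0,y_1\in X$, $y_t=J_r^{-1}\big((1-t)J_r(y_0)+tJ_r(y_1)\big)$ and $x_t=\Pi^r_C(y_t)$. If $\langle J_r(x_t)\,|\,x_s-x_t\rangle\le0$ for $0\le t<s\le1$, then $\|x_1\|\le\|x_0\|$.*

*Proof.* We use in turn convexity, the hypothesis and (2.1):

$$\begin{aligned}\tfrac1r\|x_s\|^r-\tfrac1r\|x_t\|^r&\le\langle J_r(x_s)\,|\,x_s-x_t\rangle\le\langle J_r(x_s)-J_r(x_t)\,|\,x_s-x_t\rangle\\&\le\langle J_r(y_s)-J_r(y_t)\,|\,x_s-x_t\rangle\le(s-t)\,\|J_r(y_1)-J_r(y_0)\|\,\|x_s-x_t\|.\end{aligned}$$

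So the continuous function $t\mapsto\|x_t\|^r$ has nonpositive upper right derivative on $[0,1)$ and is therefore nonincreasing. ∎

**Lemma 2.3.** *Let $\dim X\ge2$. Suppose that $N_C(x)$ contains $J_r(x)$ or $-J_r(x)$ whenever $0\ne x\in C$ and $N_C(x)\neq\{0\}$. Then $C$ is trivial.*

*Proof.* Write $\Pi=\Pi^r_C$, $m=\Pi(0)$ and $h(y)=\|\Pi(y)\|$, and let $\{m\}\ne C\ne X$. The open set

$$O=\{y\notin C\mid h(y)>\|m\|\}$$

is not empty. Indeed, join some $c\in C\setminus\{m\}$ to a point outside $C$ that is not on the line through $c$ and $m$. The segment leaves $C$ at a point different from $m$, and $\Pi$ is continuous there.

For $y\in O$ and $x=\Pi(y)$ we have $x\ne0$ and $N_C(x)\ne\{0\}$. Moreover $-J_r(x)\in N_C(x)$ would mean $x=m$. Thus $J_r(x)\in N_C(x)$. Lemma 2.2, applied in both directions to segments in $J_r(O)$, shows that $h$ is locally constant on $O$.

Fix $y_0\in O$, put $x_0=\Pi(y_0)$ and $\rho=\|x_0\|$, and let $G$ be the component of $y_0$ in $X\setminus C$. The set $\{h=\rho\}\cap G$ is open and closed in $G$, so $h=\rho$ on $G$. Since $\partial G\subset C$, we get $\|y\|=h(y)=\rho$ on $\partial G$. Each of the connected sets $\{\|y\|<\rho\}$ and $\{\|y\|>\rho\}$ therefore lies in $G$ or misses $G$. The first contains $m$. The second meets $G$, because $G$ contains the unbounded curve

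$$J_r^{-1}\big(J_r(x_0)+t(J_r(y_0)-J_r(x_0))\big),\qquad t\ge1.$$

As $G$ is open, $G=\{\|y\|>\rho\}$. So $C$ lies in the ball of radius $\rho$ and contains its boundary. By convexity it equals this ball. ∎

As a first application we complement [12, proposition 3.6 (e)].

**Proposition 2.4.** *Let $\dim X\ge2$ and $1<s<r<\infty$. Then $\Pi^r_C=\Pi^s_C$ iff $C$ is trivial.*

*Proof.* Let $\Pi^r_C=\Pi^s_C$. We check the hypothesis of lemma 2.3. After scaling let $\|x\|=1$, and put $x^*=J_r(x)=J_s(x)$ and $N=N_C(x)$. By (2.1) the closed set $x^*+N$ contains, along with any $\xi\ne0$, the vector $\|\xi\|^{k-1}\xi$, where $k=\frac{s-1}{r-1}<1$. By iteration it contains $\xi/\|\xi\|$. Taking $\xi=x^*+tn$ and $t\to\infty$ we obtain

$$n-\|n\|x^*\in N\quad\text{for all }n\in N.$$

Suppose $0\neq n_0\in N$ and $\pm x^*\notin N$. Then there is a least $t\in\mathbb R$ with $n:=n_0+tx^*\in N$, and $n\ne0$. This contradicts the last display. ∎

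## 3. The Case $r=p$

From now on $X=L_p(\Omega,\mu)$ is real and $\mu$ is $\sigma$-finite. Sets and functions are measurable and are identified modulo null sets. We have $J_p(x)=\varphi(x)$ pointwise, where

$$\varphi(t)=|t|^{p-1}\operatorname{sign}(t),\qquad\varphi^{-1}(t)=|t|^{q-1}\operatorname{sign}(t).$$

We write $u\preceq v$ if $u(\omega)$ lies between $0$ and $v(\omega)$ for almost all $\omega$. A *sign pattern* is a function $e:\Omega\to\{-1,0,1\}$, and the mass of $x$ on $e$ is

$$M_x(e)=\int\big((ex)^+\big)^p\,d\mu .$$

**Definition 3.1.** A *rank function* is a map $F$ from the sign patterns to $[0,\infty]$ with $F(0)=0$ such that, for every $e$, the set function $f(S)=F(e1_S)$ is increasing, continuous along increasing sequences of sets, and *submodular*:

$$f(A\cup B)+f(A\cap B)\le f(A)+f(B).$$

For $m\in L_p$ we put

$$C(m,F)=\{x\in L_p\mid m\preceq x\ \text{ and }\ M_x(e)-M_m(e)\le F(e)\text{ for all }e\}.$$

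This set is closed and convex, and $m$ is its element of least norm.

**Proposition 3.2.** *Let $p\ne2$. Then $P_C=\Pi^p_C$ iff $C=C(m,F)$ for some $m\in L_p$ and some rank function $F$. In this case one may take*

$$m=P_C(0),\qquad F(e)=\sup_{c\in C}M_c(e)-M_m(e).\tag{3.1}$$

We first prove sufficiency by constructing the common projection, following the idea of [7, 8]. For integrable $w$ we abbreviate $w(S)=\int_Sw\,d\mu$.

**Proposition 3.3.** *Let $1<p<\infty$, let $F$ be a rank function, $C=C(m,F)$ and $y\in L_p$. Put*

$$Y=\{my\ge0,\ |y|>|m|\},\qquad e=\operatorname{sign}(y)1_Y,\qquad w_\theta=(\theta|y|^p-|m|^p)^+ .$$

*For $0<\theta<1$ the function $S\mapsto F(e1_S)-w_\theta(S)$ has a largest minimizer $S_\theta$ among the subsets of $Y$. Define $\rho:Y\to[0,1]$ by $\rho(\omega)=\inf\{\theta\in\mathbb Q\cap(0,1)\mid\omega\in S_\theta\}$, with $\inf\emptyset=1$. Then*

$$P_C(y)=\Pi^p_C(y)=x:=\begin{cases}e\,\max\{|m|,\rho^{1/p}|y|\}&\text{on }Y,\\ m&\text{off }Y.\end{cases}\tag{3.2}$$

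*Proof. Minimizers.* Let $f(S)=F(e1_S)$. The function $G_\theta=f-w_\theta$ is submodular and has a finite infimum $\beta$. Hence

$$G_\theta(A\cup B)-\beta\le(G_\theta(A)-\beta)+(G_\theta(B)-\beta).$$

If $G_\theta(A_k)\le\beta+2^{-k}$, continuity from below gives $G_\theta(B_j)\le\beta+2^{1-j}$ for $B_j=\bigcup_{k\ge j}A_k$. Since $f$ is increasing, $\bigcap_jB_j$ is a minimizer. Countable unions of minimizers are minimizers as well, so there is a largest one. For $\theta<\theta'$ we have $w_\theta\le w_{\theta'}$ and thus

$$G_{\theta'}(S_\theta\cup S_{\theta'})+G_\theta(S_\theta\cap S_{\theta'})\le G_{\theta'}(S_{\theta'})+G_\theta(S_\theta).$$

This yields $S_\theta\subset S_{\theta'}$.

*Feasibility.* Let $z=|x|^p-|m|^p$. We claim that

$$z(A)\le f(A)\quad(A\subset Y),\qquad z(\{\rho<\theta\})=f(\{\rho<\theta\})\quad(0<\theta\le1).\tag{3.3}$$

Fix $k\in\mathbb N$ and set $T_0=\emptyset$, $T_j=S_{j/k}$ for $0<j<k$, $T_k=Y$, and $E_j=T_j\setminus T_{j-1}$. For $0\le j<k$ the set $T_j$ minimizes $G_{j/k}$, and $f(T_j)<\infty$. Submodularity and minimality give

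$$\begin{aligned}f(A\cap T_j)-f(A\cap T_{j-1})&\ge f\big((A\cap T_j)\cup T_{j-1}\big)-f(T_{j-1})\ge w_{(j-1)/k}(A\cap E_j)&&(1\le j\le k),\\ f(T_j)-f(T_{j-1})&\le w_{j/k}(E_j)&&(1\le j<k).\end{aligned}$$

On $E_j$ we have $\frac{j-1}k\le\rho\le\frac jk$, so $w_{(j-1)/k}$ and $w_{j/k}$ differ there from $z$ by at most $|y|^p/k$. Summing and letting $k\to\infty$ we get $f(A)\ge z(A)$. For rational $\theta$ we get in the same way $f(S_\theta)\le z(S_\theta)$, using those $k$ for which $k\theta$ is an integer. Continuity from below now proves (3.3).

Clearly $m\preceq x$. For any sign pattern $e'$ and $A=Y\cap\{e'=e\}$ we have

$$M_x(e')-M_m(e')=z(A)\le F(e'1_A)\le F(e').$$

So $x\in C$.

*Optimality.* Let $c\in C$, and let $n$ be either $\varphi(y-x)$ or $\varphi(y)-\varphi(x)$. By (2.1) we must show $\int n(c-x)\,d\mu\le0$. Off $Y$ we have $x=m$ and $nm\le0$, and $n=0$ where $m=0$. So the integrand is nonpositive there.

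On $Y$ we may assume, after changing signs, that $y>m\ge0$. Put $v=(c^+)^p-x^p$. From $c\in C$ and (3.3) we get

$$v(\{\rho<\theta\})\le0\qquad(0<\theta\le1).\tag{3.4}$$

On $\{\rho=0\}$ we have $x=m\le c^+$. Letting $\theta\to0$ shows that $v=0$ there, and hence $n(c-x)\le0$.

On $\{\rho>0\}$ we use $\lambda(\theta)=\varphi(\theta^{-1/p}-1)$ for the first choice of $n$ and $\lambda(\theta)=\theta^{-1/q}-1$ for the second. Both functions decrease continuously from $\infty$ to $0$ on $(0,1]$. We have $n\le\lambda(\rho)\varphi(x)$, with equality unless $x=m>0$, in which case $c\ge x$. By convexity of $t\mapsto(t^+)^p$,

$$n(c-x)\le\lambda(\rho)\varphi(x)(c-x)\le\tfrac1p\lambda(\rho)\,v .$$

Multiply by $\min\{1,K/\lambda(\rho)\}$ and integrate over $\{\rho>0\}$. The right hand side becomes

$$\frac1p\int_0^Kv(\{\rho<\lambda^{-1}(s)\})\,ds,$$

which is nonpositive by (3.4). Dominated convergence as $K\to\infty$ finishes the proof. ∎

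We turn to necessity. **In the following three lemmas we assume $p\neq2$ and $P_C=\Pi^p_C=:P$, and we put $m=P(0)$.** The first says that normal cones are closed under passing to level sets. It is the only place in this section where $p\ne2$ enters directly.

**Lemma 3.4.** *Let $x\in C$ and $n\in N_C(x)$. Put $a=n/\varphi(x)$ on $\{x\ne0\}$ and $a=0$ elsewhere. Then $N_C(x)$ contains*

$$n1_{\{x=0\}},\qquad\varphi(x)1_{\{a\ge s\}},\qquad-\varphi(x)1_{\{a\le-s\}}\qquad(s>0).$$

*The same holds with strict inequalities for all $s\ge0$.*

*Proof.* Let $x\neq0$, the other case being clear. The measure $\nu=|x|^p\mu$ is finite. We represent $n$ by the pair $(a,b)$, where $a\in L_q(\nu)$ and $b=n1_{\{x=0\}}$. By (2.2) the cone $N=N_C(x)$ is invariant under $(a,b)\mapsto(\tau^{\pm1}(a),b)$, where

$$\tau(t)=\varphi\big(1+\varphi^{-1}(t)\big)-1,\qquad\tau^{-1}(t)=\varphi\big(\varphi^{-1}(1+t)-1\big).$$

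Let $g=\tau$ if $p>2$ and $g=\tau^{-1}$ if $p<2$, and let $h=g^{-1}$. Put $\gamma=\min\{p-1,q-1\}<1$ and $\psi(t)=|t|^\gamma\operatorname{sign}(t)$. As $t\to0$, the quotients $g(t)/\psi(t)$ and $h(t)/\psi^{-1}(t)$ have positive limits. As $|t|\to\infty$, $g(t)/t\to1$. Hence, for some $K$,

$$|g(t)|\le K(|t|^\gamma+|t|),\qquad|h(t)|\le K\min\{|t|,|t|^{1/\gamma}\}.\tag{3.5}$$

Moreover $g(-1)=h(-1)=-1$ and $h(1)<1<g(1)$.

*Splitting.* Let $\varepsilon\to0$ in $\varepsilon^{-1}(h(\varepsilon a),\varepsilon b)\in N$ and in $\varepsilon^{-\gamma}(g(\varepsilon a),\varepsilon b)\in N$. Dominated convergence gives $(0,b)\in N$ and $(\psi(a),0)\in N$. So the closed cone $N_1=\{a\mid(a,0)\in N\}$ is invariant under $g$, $h$ and $\psi$. Since $a$ and $\psi(a)$ have the same level sets, it suffices to consider $a\in N_1$.

*Thresholding.* The increasing function $H=h/h(1)$ satisfies $H(1)=1$, $H(-1)<-1$ and the second bound in (3.5), with a new $K\ge1$. It therefore has a smallest positive fixed point $s_+$ and a largest negative fixed point $-s_-$. We denote iterates by $H^j$ and $\psi^j$.

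If $-s_-<t<s_+$, then $H^j(t)\to0$. The numbers $u_j=K^{\gamma/(1-\gamma)}|H^j(t)|$ satisfy $u_{j+1}\le u_j^{1/\gamma}$. So there is $j_0$ with $|H^j(t)|\le2^{-\gamma^{\,j_0-j}}$ for $j\ge j_0$, and consequently $\psi^k(H^{2k}(t))\to0$.

For all other $t$ we have $\min\{s_+,s_-\}\le|H^j(t)|\le K^j|t|$, and consequently $\psi^k(H^{2k}(t))\to\operatorname{sign}(t)$.

In both cases $|\psi^k(H^{2k}(t))|\le K^{2k\gamma^k}(1+|t|)$. Dominated convergence yields

$$1_S-1_T\in N_1,\qquad S=\{a\ge s_+\},\quad T=\{a\le-s_-\}.$$

*Separating the signs.* The closed cone $\{(u,v)\in[0,\infty)^2\mid u1_S-v1_T\in N_1\}$ contains $(g(1),1)$ and $(h(1),1)$. It is invariant under $(u,v)\mapsto(u^{1/\gamma},v^{1/\gamma})$, as we see by applying $t\mapsto\varepsilon^{-1/\gamma}h(\varepsilon t)$ and letting $\varepsilon\to0$. Iterating and normalizing, we find $1_S\in N_1$ and $-1_T\in N_1$.

Scaling $a$ gives all thresholds $s>0$, and monotone limits give the strict level sets. ∎

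**Lemma 3.5.**

*(a) We have $m\preceq c$ for all $c\in C$.*

*(b) If $m\preceq y$, then $P(y)\preceq y$.*

*(c) If $c\in C$ and $m\preceq y\preceq c$, then $y\in C$.*

*Proof.* Testing with $m\in C$ and using Hölder's inequality, we note that for $x\in C$

$$-\varphi(x)1_T\in N_C(x)\quad\Rightarrow\quad\|x1_T\|\le\|m1_T\|.\tag{3.6}$$

(a) Let $E\subset\{m\ne0\}$, $y=-m1_E$ and $x=P(y)$. Apply lemma 3.4 to $n=\varphi(y)-\varphi(x)$, for which $a=\varphi(y/x)-1$ on $\{x\ne0\}$. Then (3.6) applies to $T=\{a\le-1\}=\{x\ne0,\ xy\le0\}$. Off $T$ we have $x=0$ or $mx<0$. Since $-\varphi(m)\in N_C(m)$,

$$\|m\|^p\le\int\varphi(m)x\,d\mu\le\int_T\varphi(m)x\,d\mu\le\|m\|^{p-1}\|x1_T\|\le\|m\|^p.$$

Equality in the second step forces $x=0$ off $T$. So $\|x\|\le\|m\|$, that is, $x=m$. Now $\{a<-1\}=E$, and lemma 3.4 gives $\int_E\varphi(m)(c-m)\,d\mu\ge0$ for all $c\in C$. As $E$ was arbitrary, $m\preceq c$.

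(b) Let $x=P(y)$, $n=\varphi(y)-\varphi(x)$ and $T=\{a<0\}$. By lemma 3.4, (3.6) and (a), we have $x=m$ on $T$. Off $T$ we have $x=0$ or $y/x\ge1$.

(c) By (b), $x=P(y)\preceq y\preceq c$. Hence $\|y-x\|^p\le\int\varphi(y-x)(c-x)\,d\mu\le0$. ∎

Put $R(e)=\sup_{c\in C}M_c(e)$. A normal vector at $x$ only expresses that $x$ maximizes a linear functional on $C$. We now show that $x$ also maximizes a convex one.

**Lemma 3.6.**

*(a) If $c\in C$ and $c\preceq y$, then $\|c\|\le\|P(y)\|$.*

*(b) If $x\in C$, $n\in N_C(x)$ and $nx\ge0$, then $M_x(e)=R(e)$ for $e=\operatorname{sign}(n)$.*

*Proof.* (a) We apply lemma 2.2 with $r=p$, $y_0=y$ and $y_1=c$. For $t<s$ we have $m\preceq y_s\preceq y_t$, so $x_s\preceq y_t$ and $x_t\preceq y_t$ by lemma 3.5 (b). Let $S=\{0<|x_t|<|y_t|\}$. Lemma 3.4, applied to $\varphi(y_t)-\varphi(x_t)$, gives

$$\int_S\varphi(x_t)(x_s-x_t)\,d\mu\le0.$$

Off $S$ we have $x_t=0$ or $x_t=y_t$, and the integrand is nonpositive. So the hypothesis of lemma 2.2 holds.

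(b) Let $S=\{n\ne0\}$ and $\tilde x=x1_S+m1_{\Omega\setminus S}$. Then $\tilde x\in C$ by lemma 3.5 (c), and $n\in N_C(\tilde x)$. Thus $P(y_k)=\tilde x$ for $y_k=\tilde x+k\varphi^{-1}(n)$, $k\in\mathbb N$.

Given $c\in C$, put $c_k=e\min\{(ec)^+,|y_k|\}$ on $S$ and $c_k=m$ off $S$. Since $ex\ge0$, we have $m\preceq c_k\preceq c$ and $c_k\preceq y_k$. So $c_k\in C$, and $\|c_k\|\le\|\tilde x\|$ by (a). This means $\int_S|c_k|^p\,d\mu\le M_x(e)$. Letting $k\to\infty$ gives $M_c(e)\le M_x(e)$. ∎

*Proof of proposition 3.2.* Sufficiency is proposition 3.3. Conversely, let $P_C=\Pi^p_C=P$ and define $m$ and $F$ by (3.1). Then $C\subset C(m,F)$ by lemma 3.5 (a).

Let $y\in C(m,F)$, so that $x=P(y)\preceq y$. Apply lemma 3.6 (b) to $n=\varphi(y)-\varphi(x)$. With $S=\{x\ne y\}$ and $e=\operatorname{sign}(y)1_S$ we get

$$\int_S|y|^p\,d\mu=M_y(e)\le R(e)=\int_S|x|^p\,d\mu.$$

Since $|x|<|y|$ on $S$, this set is null and $y\in C$.

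It remains to show that $F$ is a rank function. By lemma 3.5 (a), $S\mapsto F(e1_S)$ is a supremum of nonnegative measures. It is therefore increasing and continuous from below. It differs from $S\mapsto R(e1_S)$ by a finite measure, so we need only prove that the latter function is submodular.

The sets $\{e=0\}$ and $\{em<0\}$ contribute nothing to $R(e1_S)$. It thus suffices to treat patterns with $|e|=1$ and $em\ge0$. After changing signs we may take $e=1$ and $m\ge0$.

Let $A,B\subset\Omega$, $I=A\cap B$ and $U=A\cup B$. Let $c,c'\in C$, $u=\max\{c^+,c'^+\}$ and $k>1$. Put

$$y=ku1_I+u1_{U\setminus I}+m1_{\Omega\setminus U},\qquad x=P(y).$$

Then $m\le x\le y$, and so $x=m$ off $U$. Lemma 3.6 (a), applied to $c'^+1_U+m1_{\Omega\setminus U}\in C$, gives

$$M_{c'}(1_U)\le M_x(1_U).$$

Next let $S=\{y>kx\}\subset U$. By lemma 3.4 the nonnegative function $\varphi(x)1_S+\varphi(y)1_{\{x=0\}}$ lies in $N_C(x)$, and its sign is $1_S$. Hence $M_c(1_S)\le M_x(1_S)$ by lemma 3.6 (b). On $I\setminus S$ we have $x\ge u\ge c^+$, and on $S\setminus I$ we have $x<u/k$. Therefore

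$$M_c(1_I)\le M_x(1_{I\setminus S})+M_x(1_S)\le M_x(1_I)+k^{-p}\|u\|^p.$$

Adding the two estimates we arrive at

$$M_{c'}(1_U)+M_c(1_I)\le M_x(1_A)+M_x(1_B)+k^{-p}\|u\|^p\le R(1_A)+R(1_B)+k^{-p}\|u\|^p.$$

Let $k\to\infty$ and take the suprema over $c$ and $c'$. ∎

## 4. The Case $r\neq p$

Now $J_r(y)=\|y\|^{r-p}\varphi(y)$ no longer acts pointwise, and the norm factor rules out all nontrivial sets.

**Proposition 4.1.** *Let $1<p,r<\infty$, $r\ne p$ and $\dim L_p\ge2$. Then $P_C=\Pi^r_C$ iff $C$ is a point, a closed ball centred at $0$, or $L_p$.*

Suppose that $P_C=\Pi_C^r$ for a nontrivial $C$. By lemma 2.3 and scaling, there is $x\in C$ with

$$\|x\|=1,\qquad N:=N_C(x)\neq\{0\},\qquad\pm\varphi(x)\notin N.\tag{4.1}$$

We keep these assumptions for the rest of the section and derive a contradiction. Let $D=\varphi^{-1}(N)=J_r^{-1}(N)$, which is a closed cone. By (2.2),

$$\begin{aligned}d\in D\quad&\Rightarrow\quad\|x+d\|^{r-p}\varphi(x+d)-\varphi(x)\in N,\\ n\in N\quad&\Rightarrow\quad\|\varphi(x)+n\|^{r'-q}\varphi^{-1}(\varphi(x)+n)-x\in D.\end{aligned}\tag{4.2}$$

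We first show that $D$ meets certain planes only in $0$. Then we use (4.2) to produce a nonzero element of $D$ in such a plane.

**Lemma 4.2.** *Let $V\ni x$ be a two-dimensional subspace. If $p\ne2$, assume that $V$ is spanned by two functions with disjoint supports. Then $D\cap V=\{0\}$.*

*Proof.* The space $V$ is isometric to $(\mathbb R^2,\|\cdot\|_p)$, and $\varphi(V)$ is a plane in $L_q$. The map

$$\Theta(n)=J_r\big(x+J_r^{-1}(n)\big)-J_r(x)$$

is a homeomorphism of this plane which fixes $0$. By (2.2) it maps the convex cone $N\cap\varphi(V)$ onto itself.

Suppose this cone is not $\{0\}$. Its boundary then consists of one or two rays. Let $n$ be a unit vector on one of them. The curve $\Theta(tn)$, $t>0$, stays on the boundary and avoids $0$, and $\Theta(tn)/t\to n$ as $t\to\infty$. So the curve lies on the ray through $n$.

Put $d=J_r^{-1}(n)$ and write $x=\beta d+v$ with $\langle n\,|\,v\rangle=0$. Here $v\neq0$ by (4.1). We have shown that

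$$\langle J_r(x+td)\,|\,v\rangle=\langle J_r(x)\,|\,v\rangle=:c\qquad(t>0).$$

For large $t$ and $u=1/(\beta+t)$ this reads $\langle J_r(d+uv)\,|\,v\rangle=cu^{r-1}$. Integration gives

$$\|d+uv\|^p=(1+cu^r)^{p/r}\qquad\text{for small }u>0,\tag{4.3}$$

and $c\ne0$ by strict convexity.

If $p=2$, or if $d$ lies on a coordinate axis of $V$, the left hand side is $1+u^p\|v\|^p$. This forces $r=p$, which is excluded. Otherwise the left hand side is

$$\delta_1(1+u\eta_1)^p+\delta_2(1+u\eta_2)^p,\qquad\delta_i=|d_i|^p,\quad\eta_i=v_i/d_i,$$

where $\delta_1+\delta_2=1$ and $\delta_1\eta_1=-\delta_2\eta_2\ne0$. We compare expansions in (4.3), using $p\ne2$. The leading nonconstant terms give $r=2$. The cubic terms give $\eta_1^2=\eta_2^2$, and the quadratic terms then give $c=(p-1)\eta_1^2$. Finally the quartic terms give

$$\tfrac1{24}\,p(p-1)(p-2)(p-3)=\tfrac18\,p(p-2)(p-1)^2,$$

that is, $p-3=3(p-1)$. This is impossible. ∎

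*Proof of proposition 4.1.* For $p=2$, lemma 4.2 already contradicts (4.1). Let $p\ne2$, and let $\nu$ be the probability measure $|x|^p\mu$. To $d\in L_p$ and $n\in L_q$ we associate the functions $\alpha=d/x$ and $a=n/\varphi(x)$ on $\{x\ne0\}$. Lemma 4.2 and (4.1) imply:

**(A)** Let $d\in D$. If $\alpha$ is constant, or if $d=0$ on $\{x=0\}$ and $\alpha$ takes at most two values, then $d=0$. The same holds for $n\in N$ and $a$.

*Step 1: no concentration.* We claim that for some $K$

$$\|d\|\le K\int|\alpha|\,d\nu\quad(d\in D),\qquad\|n\|\le K\int|a|\,d\nu\quad(n\in N).\tag{4.4}$$

If either estimate fails, there are unit vectors $d_k\in D$ which tend to $0$ almost everywhere on $\{x\ne0\}$. Recall that a bounded sequence in $L_q$ which converges almost everywhere converges weakly to the same limit. Every weak cluster point of $\varphi(d_k)$ therefore vanishes on $\{x\neq0\}$. It lies in $N$, so it is $0$ by (A). Thus $\varphi(d_k)\rightharpoonup0$.

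Moreover $\varphi(x+d_k)-\varphi(d_k)\to\varphi(x)$ almost everywhere on $\Omega$, so $\varphi(x+d_k)\rightharpoonup\varphi(x)$. The lemma of BREZIS, LIEB [4] states that $\|x+u_k\|^p-\|u_k\|^p\to\|x\|^p$ if $(u_k)$ is bounded in $L_p$ and tends to $0$ almost everywhere. Applied on $\{x\neq0\}$, it gives $\|x+d_k\|^p\to2$. Passing to the weak limit in (4.2) we obtain

$$\big(2^{(r-p)/p}-1\big)\varphi(x)\in N,$$

contrary to (4.1).

From here on we use only (4.1), (4.2), (A), (4.4) and the fact that $D$ and $N=\varphi(D)$ are closed cones. Convexity is not needed again. These properties, and $\nu$, are unchanged when $(p,r,x,D)$ and $(q,r',\varphi(x),N)$ are exchanged. So we may assume $p>2$.

*Step 2: linearization.* Let $n\in N$ and $\bar a=\int a\,d\nu$. For $t>0$, (4.2) gives

$$d_t=\lambda_t\varphi^{-1}(\varphi(x)+tn)-x\in D,\qquad\lambda_t=\|\varphi(x)+tn\|^{r'-q}=1+(r'-q)\bar a\,t+o(t).$$

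The associated function is $\alpha_t=\lambda_t\varphi^{-1}(1+ta)-1$. Since $q<2$, the quotient $(\varphi^{-1}(1+s)-1)/s$ is bounded on $\mathbb R\setminus\{0\}$. So for small $t$ the functions $\alpha_t/t$ are dominated by a multiple of $1+|a|$. As $t\to0$ they converge pointwise to $(q-1)La$, where

$$La=a+\kappa\bar a,\qquad\kappa=\frac{r'-q}{q-1}>-1.$$

By (4.4), $d_t/t$ stays bounded in $L_p$. On $\{x=0\}$ it equals $\lambda_tt^{q-2}\varphi^{-1}(n)$, so $n$ vanishes there. Fatou's lemma gives $a\in L_p(\nu)$, and then $\alpha_t/t$ converges in $L_p(\nu)$ by domination.

We may therefore identify $D$ and $N$ with the cones of the associated functions in $L_p(\nu)$ and $L_q(\nu)$. The operator $L$ is injective, and

$$L(N)\subset D.\tag{4.5}$$

*Step 3: boundedness.* Let $\alpha_0\in D$ with $\|\alpha_0\|_p=1$. By (4.5) the functions

$$\alpha_{k+1}=L\varphi(\alpha_k)/\|L\varphi(\alpha_k)\|_p$$

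are unit vectors of $D$. We have $\int|\varphi(\alpha_k)|\,d\nu\le1$, so (4.4) bounds the denominators by $K(1+|\kappa|)$. Hence, pointwise,

$$|\alpha_{k+1}|\ge\frac{|\alpha_k|^{p-1}-|\kappa|}{K(1+|\kappa|)}.$$

Since $p>2$, there is $B>0$, independent of $\alpha_0$, such that $|\alpha_{k+1}|\ge2|\alpha_k|$ wherever $|\alpha_k|\ge B$. As all $\alpha_k$ have norm one, $\{|\alpha_0|\ge B\}$ is a null set. Thus

$$\|\alpha\|_\infty\le B\|\alpha\|_p\qquad(\alpha\in D).\tag{4.6}$$

*Step 4: reduction to two values.* Start afresh with $\alpha_0\in D$ such that $\|\alpha_0\|_\infty=\frac12$. Suppose $\alpha_k\in D$ and $\|\alpha_k\|_\infty=\frac12$. By (A), $\alpha_k$ is not constant. By (4.2) and (4.5), $D$ contains $(1+\alpha_k)^{p-1}+c_k$ for some constant $c_k$. Let $\alpha_{k+1}$ be the positive multiple of this function with supremum norm $\frac12$.

Write $\alpha_k=l_k+o_k\beta_k$, where $o_k>0$ and $\beta_k$ has essential infimum $0$ and essential supremum $1$. Then $\beta_{k+1}=G_k(\beta_k)$ with

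$$G_k(s)=\frac{(1+l_k+o_ks)^{p-1}-(1+l_k)^{p-1}}{(1+l_k+o_k)^{p-1}-(1+l_k)^{p-1}}.$$

For $s\in[0,1]$ all the bases lie in $[\frac12,\frac32]$. So $G_k''\ge2c_p\,o_k$ on $[0,1]$, with $c_p>0$ depending only on $p$. Since $G_k(0)=0$ and $G_k(1)=1$, we get

$$\beta_{k+1}\le\beta_k-c_p\,o_k\,\beta_k(1-\beta_k).$$

Consequently $\beta_k$ decreases to some $\beta$, and $o_k\beta_k(1-\beta_k)\to0$ almost everywhere. Along a subsequence $l_k\to l$ and $o_k\to o$, so that $\alpha_k\to\alpha=l+o\beta$ in $L_p(\nu)$. Then $\alpha\in D$, and $\|\alpha\|_p\ge1/(2B)$ by (4.6). But $o\beta(1-\beta)=0$, so $\alpha$ takes at most two values. This contradicts (A). ∎

## 5. Consequences and Examples

By a *box* we mean a nonempty set $\{x\in L_p\mid l\le x\le u\}$ with measurable $l,u:\Omega\to[-\infty,\infty]$. The *Mazur map* $\Phi:L_p\to L_2$ is the bijection $\Phi(x)=|x|^{p/2}\operatorname{sign}(x)$.

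**Proposition 5.1.** *Let $p\ne2$.*

*(a) If $P_C=\Pi^p_C$, then $\Phi(C)$ is closed and convex in $L_2$, and $P_C=\Phi^{-1}\circ P_{\Phi(C)}\circ\Phi$.*

*(b) The translation property $\Pi^p_{z+C}(y)=z+\Pi^p_C(y-z)$ holds for all $y,z\in L_p$ iff $C$ is a box.*

*(c) Let $C$ be a closed convex cone with vertex $0$ or a closed affine subspace. Then $P_C=\Pi^p_C$ iff $C$ is a box.*

*Proof.* (a) The map $\Phi$ takes $C(m,F)\subset L_p$ onto $C(\Phi(m),F)\subset L_2$. The objects $Y$, $e$, $w_\theta$ and $\rho$ of proposition 3.3 are the same for $y$ and for $\Phi(y)$. The claim follows from (3.2).

For (b) and (c), note that both projections onto a box are the pointwise truncation, which commutes with translations. For the converses it suffices to show that

$$\lambda c+(1-\lambda)c'\in C\quad\text{for all }c,c'\in C\text{ and all measurable }\lambda:\Omega\to[0,1].\tag{5.1}$$

Indeed, $C$ is then a lattice. So it contains sequences $l_k\downarrow l=\operatorname{ess\,inf}C$ and $u_k\uparrow u=\operatorname{ess\,sup}C$ with $l_1=u_1$. For $x\in L_p$ with $l\le x\le u$, the truncations $\max\{l_k,\min\{x,u_k\}\}$ lie in $C$ by (5.1) and converge to $x$.

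(b) The translation property and the identity from the introduction give

$$P_{z+C}(y)=y+\Pi^p_{z-y+C}(0)=z+\Pi^p_C(y-z)=\Pi^p_{z+C}(y),$$

as in [12, proposition 3.6 (b)]. Lemma 3.5 (c), applied to the set $C-c'$, which contains $0$, yields (5.1).

(c) For a cone we have $m=0$. For an affine subspace, $2m-c\in C$ whenever $c\in C$, so lemma 3.5 (a) shows that $c=m$ on $\{m\ne0\}$. In both cases $C-m$ is a convex cone. By lemma 3.5 (c) it is stable under multiplication by functions with values in $[0,1]$. This gives (5.1). ∎

In particular, let $p\neq2$ and let $A$ be a bounded linear operator on $L_p$. The projections $P$ and $\Pi^p$ onto the solution set of a solvable equation $Ax=b$ agree at every point only if the nullspace of $A$ consists of all functions supported in some fixed set.

**Example 5.2.** In (a)–(c) the set has the form $C(0,F)$ with a rank function $F$, so $P_C=\Pi^p_C$.

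(a) For $S_1\subset\dots\subset S_k$ and $b_j\ge0$, take the nested constraints $\int_{S_j}|x|^p\,d\mu\le b_j$. Here $F(e)=\min\{b_j\mid\{e\ne0\}\subset S_j\}$ for $e\ne0$, with $\min\emptyset=\infty$.

(b) Let $\chi$ be continuous, increasing and concave on $[0,\infty)$, with $\chi(0)=0$ and $\chi(\infty):=\sup\chi$. Take the Marcinkiewicz-type constraints $\int_S|x|^p\,d\mu\le\chi(\mu(S))$ for all $S$. Here $F(e)=\chi(\mu(\{e\ne0\}))$.

(c) Take $\|x^+\|\le1$ and $\|x^-\|\le1$. Here $F(e)$ is the number of signs which $e$ takes on sets of positive measure.

(d) The property is not preserved under intersections. In $\mathbb R^3$ let

$$C=\{|x_1|^p+|x_2|^p\le1\}\cap\{|x_2|^p+|x_3|^p\le1\}.$$

Both cylinders are covered by (a). The function (3.1) has the value $1$ on $\{1,2\}$, $\{2,3\}$ and $\{2\}$, and the value $2$ on $\{1,2,3\}$. It is not submodular, so $P_C\ne\Pi^p_C$ for every $p\ne2$.

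For $p=3$ this can be checked by hand. At $x=2^{-1/3}(1,1,1)$ the normal cone is $\{(s,s+t,t)\mid s,t\ge0\}$. For $y=2^{-1/3}(2,1+\sqrt2,2)$, the vectors $\varphi(y-x)$ and $\varphi(y)-\varphi(x)$ are positive multiples of $(1,2,1)$ and $(3,2+2\sqrt2,3)$. Hence $P_C(y)=x\ne\Pi^3_C(y)$.

## 6. Conclusions

In a real $L_p$-space of dimension at least two over a $\sigma$-finite measure, the equation $P_C=\Pi^r_C$ has three regimes. For $p=r=2$ it holds for every closed convex set. For $p=r\ne2$ it holds exactly for the submodular sets $C(m,F)$, and the common projection is then a Hilbert space projection in Mazur coordinates. For $p\ne r$ it holds only for points, centred balls and the whole space.

The proofs in sections 3 and 4 rely on the scalar pointwise form of the duality mapping. Vector-valued $L_p$-spaces and Schatten classes are not covered and would be natural cases to study next.
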